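\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lin}{{\rm Lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Approximate Sum with Nearly Optimal Travel in Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Sum with Nearly Optimal Travel}
\institute{}
\maketitle

\begin{abstract}
We study how to approximate the sum $S$ of $n$ numbers in $[0,1]$ that are
stored at the points of a known metric space. Time is the distance travelled to
read them, and computation is free. Let $H(s)$ be the least length of a random
route that meets each set of $s$ points with probability $1/2$. For every metric
and every constant $\epsilon\in(0,1)$, we give an algorithm that, with
probability $3/4$, finds a $(1+\epsilon)$-approximation in time
$O((\log\log n)^2H(\alpha\epsilon S))$, where $\alpha>0$ is an absolute
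constant. Every correct algorithm needs time $H(7\epsilon S)$ on every list.
Thus summing is never much harder than searching for one nonzero item. The
factor $(\log\log n)^2$ can be dropped for tree, planar and doubling metrics.
For general metrics we prove that it is the right factor, up to a constant, for
estimators that output a nonnegative weighted sum, with the route and the
weights chosen before the list is read.
\end{abstract}

\centerline{{\bf Key words:} Approximate Sum; Sublinear Time; Metric Spaces;
Random Walks.}

\section{Introduction}

The sum $S$ of a long list $a_1,\ldots,a_n\in[0,1]$ is usually estimated from a
sample. A number is a $(1+\epsilon)$-approximation of the sum if it lies between
$S/(1+\epsilon)$ and $(1+\epsilon)S$. Fu, Li, and Peng~\cite{FLP} obtained one
from $O((n/S)\log\log n)$ uniform samples for constant $\epsilon$. They also
proved a lower bound $\Omega(n/S)$, because a faster algorithm may see only
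zeros. Their result says that estimating the sum costs almost the same as
finding a single nonzero item, provided that every read has the same cost. This
proviso fails on a disk, in a memory hierarchy, in a network, and in a field
survey, where the cost of a read depends on the position of the previous one. We
ask whether search remains the only obstacle there.

The case of equal costs is well understood. The stopping rule of Dagum, Karp,
Luby, and Ross~\cite{DKLR} uses $O(n/(\epsilon^2S))$ samples, so the factor
$\log\log n$ in~\cite{FLP} is not needed. Tight lower bounds for additive error
are in~\cite{CEG}, and weighted sampling is studied in~\cite{MPX,BT,BMP}. Reads
of whole memory blocks were considered in~\cite{AIOR}, and Narayanan,
Rozho\v{n}, T\v{e}tek, and Thorup~\cite{NRTT} gave order-oblivious
instance-optimal estimators for that model. The cost of travel between sample
points goes back to Mahalanobis~\cite{Mah}; see~\cite{BHH} for Euclidean space.
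Procedures for estimation and for search are known as samplers and
hitters~\cite{Gol}. For a fixed reversible Markov chain, mixing is equivalent to
hitting sets of constant measure~\cite{PS,Oli}. We know of no earlier comparison
of the two tasks for arbitrary travel costs and arbitrarily small sums.

In this paper, $d$ is a metric on $\{0,1,\ldots,n\}$. The point $0$ is the
{\it home}, and each other point $i$ is a {\it cell} that stores $a_i$. An
algorithm knows $d$, starts with its head at home, and reads $a_i$ by moving the
head to $i$. Its {\it time} is the distance travelled. As usual in query models,
computation is free; this includes the preprocessing of $d$, which we do not
claim to be efficient. A {\it route} is a sequence of points starting at $0$.
The {\it search time} $H(s)$ is the least $T$ for which some random route, of
length always at most $T$, meets each nonempty set of at least $s$ cells with
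probability at least $1/2$. When all distances are $1$, we have
$H(s)=\Theta(n/s)$ for $1\le s\le n$.

We show that in every metric, for constant $\epsilon$ and without knowledge of
$S$, time $O((\log\log n)^2H(\alpha\epsilon S))$ suffices
(Theorem~\ref{main-thm}). Time $H(7\epsilon S)$ is necessary on every single
list (Theorem~\ref{search-thm}). Independent uniform samples cannot give this
result. On an expander of constant degree, a random walk gives
$H(s)=O(\log n+n/s)$~\cite{AKS}. For $s=n^{0.9}$, however, $n/s$ independent
cells are typically at distance $\Omega(\log n)$ from each other, so visiting
them loses a factor $\log n$. Our loss is exponentially smaller. We also
construct metrics in which every nonnegative weighted sum with a route and
weights chosen in advance loses a factor $\Omega((\log\log n)^2)$
(Theorem~\ref{gap-thm}). This class includes stratified sampling, cluster
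sampling, and averages along random walks. For it, the largest possible gap
between summing and searching is therefore $\Theta((\log\log n)^2)$.

\section{Randomized Algorithm for the Sum Problem}

In this section we turn a route that only searches into an algorithm that sums.
We assume $n\ge16$, and $\log$ has base $2$. We write $|x|$ and $|x|_1$ for the
Euclidean and $\ell_1$ norms of a vector, and $\|Y\|=(\E Y^2)^{1/2}$ for a
random variable.

\subsection{Partitions, Embeddings and Extensions}

Apart from textbook probability and convex duality, the proofs rely on three
known theorems. Let $\beta$ be the least number $\ge1$ with the following
property. For every $r>0$ there is a random partition of $\{0,\ldots,n\}$ into
clusters of diameter at most $r$ that separates each pair $i,j$ with probability
at most $\beta d(i,j)/r$.

\begin{theorem}[\cite{Bar,KPR,GKL}]\label{partition-thm}
Every metric has $\beta=O(\log n)$. Tree metrics, planar graph metrics, and
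metrics of bounded doubling dimension have $\beta=O(1)$.
\end{theorem}

\begin{theorem}[\cite{JL}]\label{jl-thm}
For any points $v_0,\ldots,v_n$ of a Hilbert space, there are points
$u_0,\ldots,u_n\in\mathbb{R}^D$ with $D=O(\log n)$ and
$\|v_i-v_j\|\le|u_i-u_j|\le2\|v_i-v_j\|$ for all $i,j$.
\end{theorem}

\begin{theorem}[\cite{Kir}]\label{kir-thm}
A $1$-Lipschitz map from a subset of a Euclidean space to another Euclidean
space has a $1$-Lipschitz extension to the whole space.
\end{theorem}

\subsection{An Algorithm for Every Metric}

Put $\Gamma(\epsilon)=\min\{(\log\log n)^2/\epsilon^2,\ \beta/\epsilon\}$.

\begin{theorem}\label{main-thm}
There is an absolute constant $\alpha>0$ with the following property. For every
metric $d$ and every $\epsilon\in(0,1)$, there is an algorithm that on each list
in $[0,1]^n$, with probability at least $3/4$, outputs a
$(1+\epsilon)$-approximation of its sum $S$ in time
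$O(\Gamma(\epsilon)H(\alpha\epsilon S))$. The hidden constant is absolute.
\end{theorem}

\begin{definition}\label{main-def}
Fix an integer $s\in[1,n]$ and $\delta\in(0,1/2]$, and let $T=H(s)$.
\begin{itemize}
\item An {\it $s$-search route} is a random route that attains $H(s)$.
\item A cell $i$ is {\it near} if $d(0,i)\le T$. Fewer than $s$ cells are not
near, because an $s$-search route cannot reach any of them.
\item For a point $i$, let $\rho(i)$ be the least $r$ such that the closed ball
of radius $r$ around $i$ contains the home or contains at least $s$ cells.
\item An {\it $(s,\delta)$-network} consists of $\kappa>0$ and numbers
$c_{ij}=c_{ji}\ge0$, for $0\le i<j\le n$, such that
\begin{equation}\label{network-ineq}
2\ip{x}{y}-\kappa|y|^2-\sum_{0\le i<j\le n}c_{ij}(y_i-y_j)^2\le5s^2
\end{equation}
for all $x\in[0,1]^n$ with $|x|_1\le s/\delta$ and all $y\in[0,s]^n$, where
$y_0=0$. Its {\it cost} is $\kappa\beta sT+\sum_{i<j}c_{ij}d(i,j)$.
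\end{itemize}
\end{definition}

Here is the idea. We can afford a uniform sample that is too small by a factor
$\beta=O(\log n)$. We enlarge it by running a short reversible random walk, with
jump rates $c_{ij}$, from each sampled cell. The time that the walkers spend in
a cell is its weight, and inequality~(\ref{network-ineq}) controls the error.

If no cheap rates exist, duality gives a random function $Y$ on the cells that
is large on many cells but varies slowly in mean square. The search route must
meet the cells where $Y$ is large. To get a contradiction, we bound the maximum
of $Y$ along a route. The dyadic argument of Rademacher and Menshov~\cite{KS}
loses the square of the number of scales, which can be $\log^2n$. The main step
is to replace $Y$ by a nearby function for which only $O(\log\log n)$ scales
matter. The duality is modelled on that for fastest mixing Markov
processes~\cite{SBXD}. Dimension reduction has been applied to such duals
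in~\cite{OZ,KLT}, where it costs a logarithmic factor. Here we pay only for the
logarithm of the dimension.

\vskip 10pt
{\bf Algorithm Sample$(s,\delta)$}

\begin{enumerate}[1.]
\item Take the $(s,\delta)$-network of Lemma~\ref{network-lemma}, and let
$\nu_i=\kappa+c_{0i}$.
\item Draw $\lceil\log(1/\delta)\rceil$ independent $s$-search routes. A cell
$i$ is {\it served} if it is near and one of these routes has a point within
distance $\rho(i)$ of $i$.
\item Independently at each cell $i$, place ${\rm Poisson}(c_{0i})$ walkers of
the first kind and ${\rm Poisson}(\kappa)$ walkers of the second kind. Discard
the walkers of the second kind at cells that are not served.
\item Simulate the walkers independently in continuous time. A walker at cell
$i$ jumps to cell $j$ at rate $c_{ij}$ and dies at rate $\nu_i$. Let $w_j$ be
the total simulated time spent at $j$.
\item Move the head along each search route and back. Reach each walker of the
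first kind from home, and each walker of the second kind by a shortest detour
from a search route. Follow its path, read the cells, and return the same way.
\item Return $Z=\ip{w}{a}$.
\end{enumerate}

{\bf End of Algorithm}

\vskip 10pt
{\bf Algorithm Metric-Sum$(\epsilon)$}

\begin{enumerate}[1.]
\item Let $\delta=\epsilon/(2\cdot10^5)$. Call a power of two $s\in[1,n]$ a
{\it level} if $s=1$ or $\lceil\log H(s)\rceil<\lceil\log H(s/2)\rceil$.
\item For each level $s>1$, in decreasing order, let $Z$ be the value of
Sample$(s,\delta)$. If $Z\ge s/\delta$, output $Z$ and stop.
\item\label{last-step} At level $1$, follow $\lceil\log(1/\delta)\rceil$
independent $1$-search routes. Output the sum $Z$ of the items in the distinct
cells that they visit.
\end{enumerate}

{\bf End of Algorithm}
\vskip 10pt

The analysis has four lemmas. The first is the maximal inequality. Its
heavy-tailed smoothing kernel is a device also used for smooth
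sensitivity~\cite{NRS}.

\begin{lemma}\label{max-lemma}
There is $M=O((\log\log n)^2)$ with the following property. Let $b>0$, and let
$Y_0,\ldots,Y_n$ be nonnegative random variables on a finite probability space,
with $Y_0=0$ and $\|Y_i-Y_j\|^2\le b\,d(i,j)$ for all $i,j$. Then there are
nonnegative random variables $Y'_0,\ldots,Y'_n$ on the same space such that
\begin{enumerate}[(i)]
\item $\|Y_i-Y'_i\|^2\le\|Y_i\|^2/\beta$ for every $i$, and
\item $\E\max_{i\in\gamma}(Y'_i)^2\le MbT$ for every fixed route $\gamma$ of
length at most $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the $Y_i$ as points of the Euclidean space $L_2$. Take
$u_i\in\mathbb{R}^D$ from Theorem~\ref{jl-thm}, translated so that $u_0=0$. By
Theorem~\ref{kir-thm}, there is a $1$-Lipschitz map $F:\mathbb{R}^D\to L_2$ with
$F(u_i)=Y_i$. Taking pointwise absolute values, we may assume $F\ge0$.

{\it Smoothing.} Let $g\in\mathbb{R}^D$ have density proportional to
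$(1+|g|)^{-D-2}$. In terms of the beta function, $\E|g|=B(D+1,1)/B(D,2)=D$.
Define
\[
\sigma=\frac{1}{2D\sqrt\beta},\qquad
F'(u)=\E_gF(u+\sigma|u|g),\qquad Y'_i=F'(u_i).
\]
Then $\|Y'_i-Y_i\|\le\sigma D|u_i|\le\|Y_i\|/\sqrt\beta$, which is (i). Also
$F'(0)=0$, and $F'$ has Lipschitz constant at most $1+\sigma D\le2$.

For $u\ne0$ put $h=\sigma|u|$. The density of $u+hg$ at $z$ is
$C_Dh^2(h+|z-u|)^{-D-2}$, where $C_D$ depends only on $D$. Suppose that
$|u-u'|\le h/(2D+4)$, and put $h'=\sigma|u'|$. Since $|h-h'|\le|u-u'|$, we have
$h'\le7h/6$ and
\[
h'+|z-u'|\ge\Bigl(1-\frac1{D+2}\Bigr)(h+|z-u|).
\]
So the density for $u'$ is at most $(7/6)^2(27/8)<5$ times that for $u$. As
$F\ge0$, at every outcome of the probability space we get
\begin{equation}\label{harnack}
F'(u')\le5F'(u)\qquad\mbox{whenever }|u-u'|\le\frac{\sigma|u|}{2D+4}.
\end{equation}

{\it Blocks.} Let $\gamma=(i_0,\ldots,i_m)$ and $v_l=u_{i_l}$. Let $t_l$ be $4b$
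times the length of $\gamma$ up to $i_l$. By the triangle inequality for $d$,
\[
|v_l-v_{l'}|^2\le|t_l-t_{l'}|,\qquad\mbox{and in particular }|v_l|^2\le t_l.
\]
Divide the indices into blocks as follows. Take the last unassigned index $l$,
put $r=|v_l|$, and let its block consist of the unassigned $l'$ with
$t_{l'}\in I=[t_l-r^2/4,t_l]$. The intervals $I$ of different blocks are
disjoint and lie in $[0,4bT]$. Hence the values $r^2$ add up to at most $16bT$.

{\it Chaining.} In a block with $r=0$, all values of $F'$ vanish. Consider a
block with $r>0$. Each of its points has norm at least $r/2$. Let $J$ be the
least integer with $2^{-J/2}\le\sigma/(2D+4)$. By
Theorem~\ref{partition-thm}, $J=O(\log\log n)$. Bisect $I$ repeatedly to depth
$J$. For each subinterval that contains the time of a point of the block, choose
one such point as its representative, using $v_l$ for $I$ itself. Two points in
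one subinterval of depth $j$ are within distance $2^{-j/2}r/2$.
By~(\ref{harnack}), the maximum of $F'$ over the block is at most five times its
maximum over the representatives of depth $J$.

We have $\|F'(v_l)\|\le2r$. At depth $j\ge1$ there are at most $2^j$ differences
between the value of $F'$ at a representative and its value at the
representative of the parent interval. Each has norm at most $2^{-(j-1)/2}r$. A
maximum of squares is at most their sum, so the largest of these differences in
absolute value has norm at most $\sqrt2\,r$. Adding over the depths, the maximum
of $F'$ over the block has norm at most $10(J+1)r$. Adding the squares over the
blocks gives (ii) with $M=1600(J+1)^2$. \qed
\end{proof}

\begin{lemma}\label{network-lemma}
There is an $(s,\delta)$-network of cost $O(\Gamma(\delta)H(s))$.
\end{lemma}

\begin{proof}
Let $T=H(s)$ and $L=s/\delta$. First take $\kappa=1/(\delta s)$ and $c=0$. The
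left side of~(\ref{network-ineq}) is at most $|x|^2/\kappa\le L/\kappa=s^2$, and
the cost is $\beta T/\delta$.

For the other term of $\Gamma$, take
\[
\kappa=\frac1{\beta\delta s},\qquad b=\frac{\delta^2s^2}{2MT}.
\]
Call $(x,y)$ admissible if it satisfies the conditions in
Definition~\ref{main-def}. Let $(X,Y)$ be a random admissible pair with finitely
many values. We claim that
\begin{equation}\label{dual-claim}
\E(Y_i-Y_j)^2\le b\,d(i,j)\mbox{ for all }i,j\quad\Longrightarrow\quad
\E\bigl[2\ip{X}{Y}-\kappa|Y|^2\bigr]\le5s^2.
\end{equation}
Take $Y'$ from Lemma~\ref{max-lemma}, and let $\theta$ be the $s$-th largest of
$Y'_1,\ldots,Y'_n$. At each outcome, an independent $s$-search route meets
$\{i\ge1:Y'_i\ge\theta\}$ with probability at least $1/2$. By (ii),
$\E\theta^2\le2MbT=\delta^2s^2$.

Fewer than $s$ cells have $Y'_i>\theta$, and each contributes at most $s$ to
$\ip{X}{Y}$. Every other cell has $Y_i\le\theta+|Y_i-Y'_i|$. Since
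$|X|^2\le|X|_1\le L$,
\[
\ip{X}{Y}\le s^2+L\theta+\sqrt L\,|Y-Y'|.
\]
Put $m^2=\E|Y|^2$. By (i), $\E|Y-Y'|\le m/\sqrt\beta$. Therefore
\[
\E\bigl[2\ip{X}{Y}-\kappa|Y|^2\bigr]
\le4s^2+2m\sqrt{L/\beta}-\kappa m^2\le4s^2+\frac{L}{\beta\kappa}=5s^2,
\]
which proves~(\ref{dual-claim}).

Consider the convex hull, over admissible $(x,y)$, of the vectors
\[
\Bigl(2\ip{x}{y}-\kappa|y|^2,\ \bigl((y_i-y_j)^2-b\,d(i,j)\bigr)_{i<j}\Bigr).
\]
By~(\ref{dual-claim}), the first coordinate of a point of this compact convex
set is at most $5s^2$ whenever the others are nonpositive. At $y=0$ the others
are strictly negative, so Slater's condition holds. Lagrange duality gives
$c_{ij}\ge0$ with
\[
2\ip{x}{y}-\kappa|y|^2-\sum_{i<j}c_{ij}(y_i-y_j)^2
+b\sum_{i<j}c_{ij}d(i,j)\le5s^2
\]
for every admissible $(x,y)$. This implies~(\ref{network-ineq}). Setting $y=0$
gives $\sum c_{ij}d(i,j)\le5s^2/b$. The cost is thus at most
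$T/\delta+10MT/\delta^2$. \qed
\end{proof}

The next lemma shows that the detours to the walkers are short.

\begin{lemma}\label{radius-lemma}
The sum of $\rho(i)$ over the near cells is at most $52\beta sH(s)$.
\end{lemma}

\begin{proof}
Let $T=H(s)$, and note that $|\rho(i)-\rho(j)|\le d(i,j)$. For $r=2^k$ with
$k\in\mathbb{Z}$, let $V_r$ be the set of near cells with $r<\rho(i)\le2r$. It
is empty for $r\ge T$. Let $T_r$ be the expected total length of those steps of
an $s$-search route that end at a point with $\rho\in(r/2,5r/2]$. Each step
counts for at most three values of $r$, so $\sum_rT_r\le3T$.

Independently of the route, take a random partition into clusters of diameter at
most $r/2$, as in the definition of $\beta$. A cluster that meets $V_r$ has
fewer than $s$ cells, does not contain the home, and has $\rho\in(r/2,5r/2]$ at
all its points. Merge such clusters greedily into groups of between $s$ and $2s$
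cells, leaving fewer than $s$ cells over. There are at least $(|V_r|-s)/(2s)$
groups, and the route meets each with probability at least $1/2$. To enter a
group for the first time, it makes a step that is counted in $T_r$ and whose
ends are in different clusters. Hence
\[
\frac{|V_r|-s}{4s}\le\frac{2\beta T_r}{r}.
\]
It follows that
$\sum\rho(i)\le\sum_{r<T}2r|V_r|\le\sum_{r<T}(2rs+16\beta sT_r)
\le4sT+48\beta sT$. \qed
\end{proof}

The walkers form a Poisson cloud of trajectories, as in random
interlacements~\cite{Szn}. The first two moments of their occupation times are
easy to compute.

\begin{lemma}\label{sample-lemma}
Sample$(s,\delta)$ has expected time $O(\Gamma(\delta)H(s))$. On a list with sum
$S$, it satisfies $\E Z\le S$ and $\E|Z-S|\le11\max\{s,\delta S\}$.
\end{lemma}

\begin{proof}
Let $Q$ be the symmetric $n\times n$ matrix with
$(Qy)_i=\nu_iy_i+\sum_{j\ge1}c_{ij}(y_i-y_j)$. The left side
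of~(\ref{network-ineq}) is $2\ip{x}{y}-\ip{y}{Qy}$. The matrix $Q$ is positive
definite. Its inverse $G$ is nonnegative, since $G_{ij}$ is the expected time
that a walker started at $i$ spends at $j$. From $Q{\bf1}=\nu$ we get
$G\nu={\bf1}$ and $\kappa G{\bf1}\le{\bf1}$.

Let $w^\circ\ge w$ be the weights obtained when no walker is discarded. Then
$\E w^\circ=G\nu={\bf1}$, so $\E Z\le S$. For $z\ge0$, the integral of $z$ along
a walker started at $i$ has second moment $2\sum_jG_{ij}z_j(Gz)_j$, by the
Markov property. The numbers of walkers are Poisson with means $\nu_i$, so
\begin{equation}\label{variance}
{\rm Var}\ip{w^\circ}{z}=2\sum_{i,j}\nu_iG_{ij}z_j(Gz)_j=2\ip{z}{Gz}.
\end{equation}

{\it Time.} The expected number of jumps from $i$ to $j$ is at most
$c_{ij}\E w^\circ_i=c_{ij}$. So the expected time is at most
\[
2\lceil\log(1/\delta)\rceil H(s)+2\kappa\sum_{i\ {\rm near}}\rho(i)
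+4\sum_{0\le i<j\le n}c_{ij}d(i,j).
\]
This is $O(\Gamma(\delta)H(s))$ by Lemmas~\ref{network-lemma}
and~\ref{radius-lemma}.

{\it Error.} Assume first that $S\le s/\delta$. Let $y$ maximize
$2\ip{a}{y}-\ip{y}{Qy}$ over all real vectors with $y\le s{\bf1}$, and put
$z=Qy$. Optimality gives $z_i\le a_i$, with equality if $y_i<s$. If $y_i=s$,
the formula for $Q$ shows that $z_i\ge0$. Thus $0\le z\le a$ and $y=Gz\ge0$. We
may apply~(\ref{network-ineq}), which gives
\[
\ip{z}{Gz}+2s|a-z|_1=2\ip{a}{y}-\ip{y}{Qy}\le5s^2.
\]
Using~(\ref{variance}) for $z$ and the first moment for $a-z$, we obtain
\[
\E|\ip{w^\circ}{a}-S|\le\sqrt{2\ip{z}{Gz}}+2|a-z|_1\le\sqrt{10}\,s+5s\le9s.
\]
The walkers of the second kind at $i$ contribute $\kappa(Ga)_i\le1$ in
expectation, and these numbers add up to at most $S$. A near cell fails to be
served with probability at most $\delta$, and fewer than $s$ cells are not near.
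Hence $\E\ip{w^\circ-w}{a}\le\delta S+s\le2s$, and $\E|Z-S|\le11s$.

If $S>s/\delta$, apply this bound to the list $(s/(\delta S))a$ and rescale.
This is valid because $w$ does not depend on the list. \qed
\end{proof}

It remains to deal with the fact that $S$ is unknown.

\begin{proof}[of Theorem~\ref{main-thm}]
Step~\ref{last-step} misses each cell with probability at most $\delta$. So it
has $\E|Z-S|\le\delta S$, and it takes time $O(\Gamma(\delta)H(1))$.

Let $s^*$ be the largest level that is at most $\max\{1,\delta S/2\}$, and let
$s'$ be the largest power of two that obeys the same bound. Then
$\lceil\log H(s^*)\rceil=\lceil\log H(s')\rceil$, so
$H(s^*)\le2H(s')\le2H(\delta S/4)$. Different levels have different values of
$\lceil\log H(s)\rceil$. Therefore the levels $s\ge s^*$ together take expected
time $O(\Gamma(\delta)H(\delta S/4))$. They exceed ten times this bound with
probability at most $1/10$.

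If $S=0$, then $s^*=1$ and the output is $0$. Let $S>0$. By Markov's inequality,
the probability of stopping at a level $s>1$ with $s\ge100\delta S$ is at most
$\sum\delta S/s\le1/50$. Apart from these levels and $s^*$, every level
$s\ge s^*$ lies in $(\delta S/2,100\delta S)$, which contains at most eight
powers of two. At each of them and at $s^*$ we have $\E|Z-S|\le1100\delta S$.
The probability that one of these at most nine estimates has error above
$\epsilon S/2$ is at most $9\cdot2200\delta/\epsilon<1/10$.

Suppose that none of the three bad events occurs, which has probability above
$3/4$. If the algorithm reaches $s^*$, it stops there, because either $s^*=1$ or
$Z\ge S/2\ge s^*/\delta$. Its output is within $\epsilon S/2$ of $S$, and so it
is a $(1+\epsilon)$-approximation. The theorem follows with
$\alpha=1/(8\cdot10^5)$. \qed
\end{proof}

The procedure Sample has a particularly simple form, which we now name.

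\begin{definition}
A {\it linear sampler} chooses a random route and random weights $w_i\ge0$,
which vanish off the route, without reading the list. It outputs $\ip{w}{a}$.
For $0<S\le n$, let $\Lin(S)$ be the infimum of the expected route length over
the linear samplers that, on each list with sum at least $S$, give a
$2$-approximation with probability at least $3/4$.
\end{definition}

\begin{corollary}\label{linear-cor}
In every metric, $\Lin(S)=O((\log\log n)^2H(S/200))$.
\end{corollary}

\begin{proof}
Take $\delta=1/100$. Use Sample$(\lfloor S/100\rfloor,\delta)$ if $S\ge100$, and
step~\ref{last-step} of Metric-Sum otherwise. On a list with sum $S'\ge S$, the
expected error is at most $0.11S'$. Now apply Markov's inequality. \qed
\end{proof}

\section{Lower Bounds}

We first show that the search time is a lower bound on every list. We then show
that the factor in Corollary~\ref{linear-cor} cannot be reduced.

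\subsection{Every Algorithm Must Search}

The following argument extends the one in~\cite{FLP}.

\begin{theorem}\label{search-thm}
Let $\epsilon\in(0,1)$. Suppose that an algorithm gives a
$(1+\epsilon)$-approximation with probability at least $3/4$ on every list in
$[0,1]^n$. Suppose that on some list $a$ with sum $S$, with probability at least
$3/4$, it gives one within time $T$. Then $T\ge H(7\epsilon S)$.
\end{theorem}

\begin{proof}
Let $\gamma$ be the route formed by the moves on $a$ that are completed by time
$T$. Let $A$ be a nonempty set of at least $7\epsilon S$ cells. Either setting
all items of $A$ to $0$ or setting them all to $1$ changes the sum by at least
$|A|/2>3\epsilon S$. The resulting list $a'$ has no correct answer in common
with $a$. If the run on $a$ answers correctly within time $T$ and $\gamma$
misses $A$, then the run on $a'$ with the same random choices is wrong. So
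$\gamma$ meets $A$ with probability at least $3/4-1/4=1/2$. \qed
\end{proof}

Together with Theorem~\ref{main-thm}, this compares Metric-Sum with algorithms
that are tuned to one list.

\begin{corollary}
Fix $\epsilon\in(0,1)$. Suppose that an algorithm satisfies the hypotheses of
Theorem~\ref{search-thm} with accuracy $\alpha\epsilon/7$, list $a$, and time
$T$. Then, with probability at least $3/4$, Metric-Sum$(\epsilon)$ succeeds on
$a$ in time $O((\log\log n)^2T)$. The time is $O(T)$ for tree metrics, planar
graph metrics, and metrics of bounded doubling dimension.
\end{corollary}

\subsection{A Matching Bound for Linear Samplers}

\begin{theorem}\label{gap-thm}
For infinitely many $n$, there are a metric on $\{0,\ldots,n\}$ and a number
$S\in[200,n]$ such that, for all $s\in[1,S]$,
\[
\Lin(S)=\Omega\Bigl(\frac sS\,(\log\log n)^2H(s)\Bigr).
\]
The hidden constant is absolute.
\end{theorem}

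A cell will be a collection of windows onto tapes of symbols. In a sweep of $3P$
steps, each window slides away by its whole width and comes back. At the peak of
this motion it shows only new symbols, which is good for searching. But the peak
is very narrow, and about $\ln^2P$ sweeps are needed to keep a constant fraction
of the windows displaced at the same moment. Until then, any nonnegative weights
put most of their mass on the old symbols. The motion is a logarithmic spike, as
in Menshov's example for orthogonal series~\cite{KS}.

Let $P$ be a large integer. All asymptotics below are for $P\to\infty$. For an
integer $u$, let $f(u)=\sum_{|u|<j\le P}\lfloor P/j\rfloor$. Set
\[
W=f(0)=\Theta(P\ln P),\quad K=\lceil\ln^2P\rceil,\quad R=3PK,\quad
t=P^2,\quad q=P^{8t}.
\]
Write $[q]=\{1,\ldots,q\}$. A {\it window} is an element of $\Sigma=[q]^W$. Let
$X=\Sigma^t\times[q]$, so that a point of $X$ consists of $t$ windows and one
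{\it tag}. For $N=|X|$ we have $\ln N=P^{\Theta(1)}$, and hence
$K=\Theta((\log\log N)^2)$.

\begin{definition}
A {\it sweep} from a base in $\Sigma^t$ is the following random process.
Independently for each $k\in[t]$, extend the $k$-th window to a two-sided
infinite tape by uniform symbols, and choose a uniform sign $e_k\in\{-1,1\}$ and
a uniform phase $\theta_k\in\{P+1,\ldots,2P\}$. At time $\tau=0,\ldots,3P$, the
$k$-th window is displaced along its tape by $e_kf(\tau-\theta_k)$. The sweep
starts and ends at the base.

A {\it track} is the concatenation of $K$ independent sweeps from one uniform
base, with an independent uniform tag at each of its $R+1$ times. Its signs and
phases form its {\it schedule}.
\end{definition}

Given the schedule, each single point of a track is uniform on $X$.

\begin{lemma}\label{shift-lemma}
Between two times of a sweep that differ by $h\ge1$, the shift of a window is
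symmetric and has variance $O(Ph)$.
\end{lemma}

\begin{proof}
Symmetry comes from the sign. The variance is at most
$P^{-1}\sum_u(f(u+h)-f(u))^2$. For $|u|>2h$, the difference is at most $2Ph/|u|$
in absolute value, and these terms add up to $O(P^2h)$. The other terms add up
to at most
\[
4\sum_{|v|<3h}(f(v)-f(3h))^2
\le4P^2\sum_{|v|<3h}\Bigl(1+\ln\frac{3h}{|v|+1}\Bigr)^2=O(P^2h).
\]
Dividing by $P$ gives the bound. \qed
\end{proof}

\begin{lemma}\label{hit-lemma}
A track meets each set $A\subseteq X$ of density $\mu\le q^{-1/2}$ with
probability at least $K\mu/4$.
\end{lemma}

\begin{proof}
For $z\in\Sigma^t$, let $\Phi(z)$ be the state of a sweep from $z$ at an
independent uniform time in $\{P+1,\ldots,2P\}$, with a uniform tag. Put
$y(z)=\Pr[\Phi(z)\in A]$. For uniform $z$ we have $\E y(z)=\mu$. So
$B=\{z:y(z)>1/K\}$ has density at most $K\mu<\lambda^t$, where
$\lambda=P^{-3}$.

A {\it $k$-line} is a subset of $\Sigma^t$ obtained by fixing all windows except
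the $k$-th. We use a standard fact of Loomis--Whitney type. If a nonempty set
has density above $\lambda$ on every line that meets it, then it has density
above $\lambda^t$. Indeed, more than a $\lambda$ fraction of the values of the
last window give a nonempty slice, and induction on $t$ applies to each such
slice. So, while part of $B$ remains, some $k$-line meets that part in a
nonempty set of density at most $\lambda$. Move this set into a class $B_k$.
This partitions $B$ into $B_1,\ldots,B_t$, where $B_k$ has density at most
$\lambda$ on every $k$-line.

Let $p_{g,k}$ be the point of the track at time $\theta_k$ of sweep $g$. Its
$k$-th window is displaced by $\pm W$, so it shares no position with the base.
Slide this window back by $e'f(\theta_k-\theta')$, using an auxiliary sign $e'$,
an auxiliary phase $\theta'$, and auxiliary uniform symbols for the positions
that come into view. Let $z_{g,k}$ be the base with its $k$-th window replaced
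by the result. Two facts follow from this construction.
\begin{enumerate}[(a)]
\item The $Kt$ replacement windows are uniform and independent of each other and
of the base. This holds given all signs and phases, because the windows are made
of disjoint sets of fresh symbols.
\item The pair $(z_{g,k},p_{g,k})$ has the law of $(z,\Phi(z))$ with $z$
uniform, and it is independent of the $k$-th window of the base. Indeed, given
$\theta_k=\tau$, the $t$ pairs of windows are independent. Each consists of a
uniform window and its displacement at time $\tau$ under an independent sign and
phase.
\end{enumerate}

Case 1. $\E[y(z){\bf1}_{z\in B}]\ge\mu/2$. Consider the events
$\{z_{g,k}\in B_k,\ p_{g,k}\in A\}$. By (b), their probabilities add up to at
least $K\mu/2$. By (a), the events for $(g,k)\ne(g',k')$ occur together with
probability at most $\lambda$ times the density of $B_{k'}$. The sum over all
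pairs is at most $Kt\cdot\lambda\cdot K\cdot K\mu=o(K\mu)$. The Bonferroni
inequality gives the bound.

Case 2. $\E[y(z){\bf1}_{z\notin B}]\ge\mu/2$. Consider the events
$\{z_{g,1}\notin B,\ p_{g,1}\in A\}$ for $g\in[K]$. Given the base, they are
independent and have a common probability $\pi$. By (b), $\pi\le1/K$ and
$\E\pi\ge\mu/2$. Their union has probability
$\E[1-(1-\pi)^K]\ge K\E\pi/2\ge K\mu/4$. \qed
\end{proof}

We keep only a sparse random family of tracks, so that a route cannot choose
sweeps that all push the windows the same way. Say that a point {\it shows} the
pair $(k,x)\in[t]\times[q]$ if the symbol $x$ occurs in its $k$-th window.

\begin{lemma}\label{metric-lemma}
There are a set of cells $V\subseteq X$ with $|V|=(1-o(1))N$, a metric $d$ on
$V\cup\{0\}$, and a number $r=\Omega(R)$ such that
\begin{enumerate}[(i)]
\item $H(s)=O(RN/(Ks))$ for $1\le s\le N/\sqrt q$, and
\item if $i,j\in V$ and $d(i,j)\le r$, then $j$ shows at most $0.03\,tW$ pairs
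that $i$ does not show.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $m=N\lceil\ln N\rceil$ independent tracks. Let $1\le|A|\le N/\sqrt q$. By
Lemma~\ref{hit-lemma} and the Chernoff bound, at least a fraction $K|A|/(8N)$ of
the tracks meet $A$, except with probability $N^{-K|A|/32}$. There are at most
$N^{|A|}$ sets of each size. So with probability $1-o(1)$ this holds for all
such $A$.

A {\it chain} consists of distinct tracks $p_1,\ldots,p_j$, with $1\le j\le R$,
and times $\tau_l\ne\tau'_l$ such that $p_l(\tau'_l)=p_{l+1}(\tau_{l+1})$ for
$l<j$. Its length is $\sum_l|\tau'_l-\tau_l|$. It is {\it closed} if also
$p_j(\tau'_j)=p_1(\tau_1)$. Fix the track indices and the times. Given all the
schedules, they form a chain with probability $N^{-(j-1)}$. They form a closed
chain with probability at most $N^{-(j-1)}/q$, because of the tag of
$p_j(\tau'_j)$.

Cut the time intervals from $\tau_l$ to $\tau'_l$ at the boundaries of sweeps.
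The resulting {\it stretches} lie in different sweeps. Say that window $k$
{\it drifts} if some partial sum of its shifts over the successive stretches
exceeds $W/100$ in absolute value. This depends only on the schedules. The
shifts are independent, so Lemma~\ref{shift-lemma} and Kolmogorov's maximal
inequality apply. For total length at most $r$, a window drifts with probability
$O(Pr/W^2)$. As $PR=O(W^2)$, we can fix $r=\Omega(R)$, with $r<R$, for which
this probability is at most $1/200$. Different windows are independent. By
Hoeffding's inequality, more than $t/100$ of them drift with probability
$e^{-\Omega(t)}$. Call a chain {\it bad} if its length is at most $r$ and this
happens. The expected number of closed or bad chains is at most
\[
\sum_{j=1}^R\bigl(m(R+1)^2\bigr)^jN^{-(j-1)}\bigl(q^{-1}+e^{-\Omega(t)}\bigr)
\le Ne^{O(R\ln P)-\Omega(P^2)}=Ne^{-\Omega(P^2)}.
\]
Delete every track that belongs to such a chain, and let $V$ be the set of
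points that lie on no deleted track. The tracks of a chain have at most $R(R+1)$
points. So we can fix an outcome with $|V|=(1-o(1))N$ in which the conclusion of
the first paragraph holds.

Form a graph on $X$ by joining consecutive points of the surviving tracks. For
$i,j\in V$, let $d(i,j)$ be the minimum of $R$ and their distance in this graph.
Let $d(0,i)=R$. This is a metric.

For (i), pick $\lceil8N/(Ks)\rceil$ of the $m$ tracks uniformly and
independently. For each that survived, visit its cells in order, at a cost of at
most $2R$. A set of at least $s$ cells has a subset $A$ of size
$\lceil s\rceil\le N/\sqrt q$. Every track that meets $A$ survived, so $A$ is
missed with probability at most $1/e$.

For (ii), let $i\ne j$ and take a shortest path from $i$ to $j$ in the graph.
Label each edge by a surviving track that contains it, and merge consecutive
edges with the same label into parts. A surviving track repeats no point, so
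each part is an interval of its track. Suppose that two parts have the same
label, and choose two with the fewest parts between them. Their track and the
parts between them form a closed chain, which is impossible. Thus the path is a
chain, and it is not bad. If a window does not drift, then its initial symbols,
apart from at most $W/100$ at each end, are in view at the end of every stretch.
Its final state therefore has at most $2W/100$ new symbols. The drifting windows
have at most $tW/100$ symbols in all. This proves (ii). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{gap-thm}]
Use the metric of Lemma~\ref{metric-lemma}, with $n=|V|$ and $S=NW/(2q)$. For
large $P$ we have $200\le S\le N/\sqrt q\le n$. For each of the $tq$ pairs
$(k,x)$, let $a^{k,x}$ be the list that is $1$ on the cells showing $(k,x)$ and
$0$ elsewhere. Each pair is shown by $N(1-(1-1/q)^W)=(2-o(1))S$ points of $X$.
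The $o(N)$ points outside $V$ show at most $tW$ pairs each, which is a loss of
$o(S)$ per pair on average. So all but an $o(1)$ fraction of these lists have
sum at least $S$.

Let $\ell=rq/(20W)=rN/(40S)$. Suppose that a linear sampler as in the definition
of $\Lin(S)$ has expected length at most $\ell/10$. Its guarantee on the list of
all ones gives $\sum_iw_i\le2N$ with probability at least $3/4$. With
probability at least $0.65$, this holds and the route has length at most $\ell$.
Fix such an outcome.

Go along the route. Make its first cell a center, and make a later cell a center
when it is at distance more than $r$ from the previous center. There are at most
$1+\ell/r$ centers, and every cell of the route is within distance $r$ of one.
Call a pair {\it old} if a center shows it, and {\it new} otherwise. There are
at most $(1+\ell/r)tW\le0.06\,tq$ old pairs. By Lemma~\ref{metric-lemma}(ii),
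each cell of the route shows at most $0.03\,tW$ new pairs. Since the weights are
nonnegative,
\[
\sum_{(k,x)\ {\rm new}}\ip{w}{a^{k,x}}\le0.03\,tW\cdot2N=0.12\,tqS.
\]
So at most $0.24\,tq$ new pairs receive an estimate of $S/2$ or more. Hence a
fraction at least $0.7-o(1)$ of the lists have sum at least $S$ and an estimate
below $S/2$. By averaging, the sampler fails on some list of sum at least $S$
with probability at least $0.65(0.7-o(1))>1/4$. This is a contradiction.

Therefore $\Lin(S)\ge\ell/10=\Omega(RN/S)$. By Lemma~\ref{metric-lemma}(i), this
is $\Omega((s/S)KH(s))$ for $1\le s\le S$, and $K=\Theta((\log\log n)^2)$. \qed
\end{proof}

\section{Conclusions}

In every known metric, and for constant accuracy, the travel needed to
approximate a sum $S$ is at most $O((\log\log n)^2)$ times the travel needed to
find one of $\Omega(S)$ hidden cells. A search of this kind is unavoidable on
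every list. For linear samplers, the worst-case factor is exactly of order
$(\log\log n)^2$. Theorem~\ref{gap-thm} does not cover negative weights,
nonlinear estimators, or routes that depend on the items read, and it is open
whether these can reduce the factor to a constant in every metric. It is also
open whether the routes and rates of Theorem~\ref{main-thm} can be computed from
$d$ in polynomial time.

\end{document}
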